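# Ending Close, Travelling Far: Final vs Peak Drift in Gradient-Free Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution Strategies (ES) move a language model much farther from its base weights than gradient methods do. Hoy, Wang and Pan (2026) explain this by a random walk off a low-rank task subspace. We ask how much of this movement any reward-only method can avoid, both at the end of training and during it.

We study worst-case 1-smooth convex losses of rank $r$ on $\mathbb R^d$ with a minimizer within unit distance. The rank and the accuracy $\varepsilon$ are fixed, the number of evaluations $n\le d$ tends to infinity, and $k=\min\{r,\log(1/\varepsilon)\}$ exceeds an absolute constant. Suppose the Gaussian reward noise satisfies $n^{-1}\ll\sigma_\xi\ll n^{-1/2}$. Then the final squared displacement can be reduced to $(1+\gamma)d/n$, and not below $(1-4\varepsilon^{1/3})d/n$. A method that ends so close must first travel much farther. For $\varepsilon^{1/4}\le\gamma\le1$, its optimal peak squared displacement is
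$$\Theta\big(\gamma^{-1}\log^2k\big)\cdot d/n .$$
The lower bound covers all adaptive randomized methods, and a multilevel method matches it. With exact rewards the upper bound persists, and we prove a weaker lower bound of order $(d/n)\log k$ on the peak.

## 1 Introduction

Gradient-free fine-tuning needs only forward passes, but it pays for them in weight space. Hoy, Wang and Pan (2026) find that ES reaches the accuracy of GRPO with an update about a hundred times larger in norm. In their model the reward depends on a few directions and ES diffuses in all the others. They also describe the base model as lying on a plateau of finite radius, beyond which general capabilities deteriorate.

A finite plateau imposes two requirements. The model that is returned should lie on it. So should every model evaluated along the way, since a damaged model may no longer give informative rewards. The displacement of ES grows steadily, so for ES there is little reason to separate the two. A better optimizer might move outward while it searches and come back afterwards. It is then natural to ask whether the outward trip is necessary.

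We show that it is, and we determine its length. Our results are worst-case and asymptotic, for the smooth convex low-rank model of Section 3. Drift means squared displacement in units of $d/n$, and $k=\min\{r,\log(1/\varepsilon)\}$ exceeds an absolute constant.

Our contributions are:

1. **A trade-off for all reward-only methods.** If $\sigma_\xi\gg1/n$, the final drift $F$ and peak drift $P$ obey $(1-4\varepsilon^{1/3})/F+c\log^2k/P\le1$. At any noise level, including zero, $P\ge c\log k$.
2. **A matching method.** If $\sigma_\xi\ll1/\sqrt n$ and $0<\gamma\le 1$, one can have $F=1+\gamma$ and $P=O(\gamma^{-1}\log^2k)$ simultaneously.
3. **The distance of ES from this optimum.** With positive noise and $d\ge16n$, every constant-hyperparameter tuning of ES with bounded peak drift has $F\ge ck$.

## 2 Related Work

**Drift of evolution strategies.** Abdi et al. (2026) connect the large updates of ES with forgetting, and Liang et al. (2026) argue that fine-tuning landscapes have few curved directions. Hoy et al. (2026) derive the random-walk law for flat and quadratic landscapes. Anchored weight decay limits the walk by pulling toward the base model (Schweighofer et al., 2026; see also Latif et al., 2026). These works study particular update rules, whereas our trade-off applies to all of them.

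**Random embeddings.** A low-rank function can be optimized inside a random subspace (Wang et al., 2016). Cartis and Otemissov (2020) find the law of the least-norm minimizer in such a subspace. In dimension $b\gg r$ its squared displacement is about $d/b$, which is the origin of our unit $d/n$. That law does not say how many evaluations are needed to find the point, or how far away they must be.

**Zeroth-order lower bounds.** Kerger (2026) and Zhang et al. (2026) prove nearly optimal exact-value bounds for nonsmooth convex optimization on the unit ball. Like Zhang et al., we control the conditional mean of hidden Gaussian directions. Their bounds lose a logarithm and use one radius for both queries and output. Our trade-off needs an information bound for smooth functions with leading constant one. We know of no earlier result separating the optimal query radius from the optimal output radius.

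**Borrowed techniques.** Hiding directions behind one another is a classical device (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016), as is smoothing such a function locally (Guzmán and Nemirovski, 2015). Geometric scales are used to lengthen gradient paths by Gupta et al. (2021). The kernel $1/(j-i)$ comes from the theory of triangular truncation and the Rademacher–Menshov inequality (Kwapień and Pełczyński, 1970). Our algorithm adapts chaining and the budget allocation of multilevel Monte Carlo (Giles, 2008).

## 3 Methodology

### 3.1 Landscapes and feedback

The base model is the origin, and the reward is $-f$. Let $\mathcal F_{d,r}$ consist of the convex functions $f:\mathbb R^d\to\mathbb R$ such that:

- $\nabla f$ is 1-Lipschitz;
- $f$ has a minimizer of norm at most 1;
- $f(\theta)=f(\Pi_U\theta)$ for an unknown subspace $U$ of dimension at most $r$.

Here $\Pi$ denotes orthogonal projection. After rescaling, the class contains the rank-$r$ quadratics of Hoy et al.

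A *method* chooses points $\theta_1,\dots,\theta_n$ adaptively, using a random seed. It observes $f(\theta_t)+\sigma_\xi\xi_t$ with independent $\xi_t\sim\mathcal N(0,1)$, and then outputs $\theta_{n+1}$.

### 3.2 Final and peak drift

Write $D(\theta)=\frac nd\|\theta\|^2$. Fix $r$, $\varepsilon$ and $0<F\le P$, together with sequences $d=d(n)\ge n$ and $\sigma_\xi=\sigma_\xi(n)$. A method, which may depend on $n$, **attains $(F,P)$** if for all large $n$ and every $f\in\mathcal F_{d,r}$, with probability at least $1/2$,
$$f(\theta_{n+1})-\min f\le\varepsilon,\qquad D(\theta_{n+1})\le F,\qquad\max_{t\le n+1}D(\theta_t)\le P.\tag{1}$$
Throughout, $k:=\min\{r,\log(1/\varepsilon)\}\ge27$, and $c,C,k_0$ denote positive absolute constants.

### 3.3 Evolution strategies

ES has hyperparameters $\sigma,\alpha,N\ge2,T$, with $n=NT$. Starting from $\vartheta_0=0$, it evaluates the probes $\vartheta_t+\sigma\omega_{t,i}$, where $\omega_{t,i}\sim\mathcal N(0,I_d)$, and sets
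$$\vartheta_{t+1}=\vartheta_t+\frac\alpha N\sum_{i=1}^NZ_{t,i}\,\omega_{t,i}.\tag{2}$$
The $Z_{t,i}$ are the z-scored rewards, so $\sum_iZ_{t,i}^2=N$. The output is $\vartheta_T$.

## 4 Weight Space Geometry Analysis

Formal statements are in Appendix A and proofs are in Appendix B.

### 4.1 Small final drift forces large peak drift

If $n\sigma_\xi\to\infty$, every attainable pair satisfies (Prop. 2)
$$\frac{1-4\varepsilon^{1/3}}{F}+\frac{c\log^2k}{P}\le1.\tag{3}$$
The first term makes $d/n$ essentially the floor for the final squared displacement. The second makes $P\ge c\log^2k$ however the run ends. The two terms share one budget, so $P$ must grow as $F$ approaches its floor.

### 4.2 A multilevel method attains the trade-off

If $\sqrt n\,\sigma_\xi\to0$, the pair $(1+\gamma,\ C\gamma^{-1}\log^2k)$ is attainable (Prop. 3). This matches (3) up to a constant when $n^{-1}\ll\sigma_\xi\ll n^{-1/2}$ and $\varepsilon^{1/4}\le\gamma\le1$.

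The noise window has a simple meaning. A random probe of length $\sqrt{d/n}$ changes the loss by $O(n^{-1/2})$ through the slope and by $O(n^{-1})$ through the curvature. Inside the window, one evaluation resolves the first effect but not the second. Probes as long as the final displacement are realistic: Hoy et al. use $\sigma\sqrt d\approx95$ and report a displacement of 87 after one task.

### 4.3 Exact rewards do not remove the overshoot

With no noise at all, $F=1+\gamma$ remains attainable, while every method has $P\ge c\log k$ once $k\ge k_0$ (Prop. 4). Gradient access behaves differently: the gradient iteration (8) in Appendix B.5 reaches accuracy $\varepsilon$ while staying arbitrarily close to the unit ball.

### 4.4 ES pays a factor $k$

For positive noise and $d\ge16n$, ES can attain $(F,P)$ only if $F\ge ck$ (Prop. 5). Inside the noise window, the worst-case picture is as follows.

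| Method | Final drift | Peak drift |
|---|---|---|
| ES (2), any tuning with bounded peak | $\Omega(k)$ | $\Omega(k)$ |
| Best method for the peak | $\Theta(1)$ | $\Theta(\log^2k)$ |
| Best method ending within $1+\gamma$, for $\varepsilon^{1/4}\le\gamma\le1$ | $\le1+\gamma$ | $\Theta(\gamma^{-1}\log^2k)$ |

## 5 Theoretical Interpretation

**A staircase of skills.** The hard landscape has $m\asymp k$ hidden directions. Each becomes visible only after all the earlier ones have been learned. A successful run must therefore visit points whose task coordinates resemble the prefix vectors $(1,\dots,1,0,\dots,0)/\sqrt m$.

**Why the factor is $\log^2k$.** Each evaluation buys essentially one linear measurement of the hidden directions (Prop. 1). Measuring the $m$ increments separately, as ES in effect does, costs a factor $m$. Measuring sums over dyadic intervals costs only $\log^2m$, because each prefix uses $\log m$ intervals and the budget is shared among $\log m$ levels. The same mechanism underlies the tree counters of differential privacy (Dwork et al., 2010).

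**Why the factor is $1/\gamma$.** To end with drift $1+\gamma$, a method must spend all but an $O(\gamma)$ fraction of its measurements on the final direction $(1,\dots,1)$. Climbing the staircase needs information orthogonal to that direction, and only the remainder is available for it.

## 6 Discussion

In this model, the drift of ES can be improved substantially, but a displacement of order $\sqrt{d/n}$ remains. A small final update is also compatible with a long excursion, and can require one.

Three limitations should be kept in view. First, for exact rewards the optimal peak drift is located only between $c\log k$ and $C\log^2k$. Second, our method is an asymptotic construction. We do not claim a practical threshold on $n$, and the upper bound does not cover constant noise. Third, the results are worst-case over convex landscapes. Since $k\le\log(1/\varepsilon)$, the dependence on rank appears only at high accuracy, and we make no claim about its size in actual language models.

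## A Theoretical Results

All statements use the model of Section 3. Matrices carry the Frobenius inner product.

**Proposition 1 (One dimension per evaluation).** *Fix $m$, $P$ and $\delta\in(0,1)$, and assume $n\sigma_\xi\to\infty$. Let $g:\mathbb R^m\to\mathbb R$ have 1-Lipschitz gradient, and let $V\in\mathbb R^{d\times m}$ have independent $\mathcal N(0,1/d)$ entries. Suppose a method makes $n$ noisy evaluations of $g(V^\top\theta)$ at points with $D(\theta)\le P$. From its seed and the answers it computes a matrix $A$ with $\|A\|_F\le1$. Then for all large $n$, uniformly over methods,*
$$\Pr\Big[\langle A,V\rangle>(1+\delta)\sqrt{n/d}\Big]\le e^{-\delta^2n/200}.$$
Proof in B.2.

**Proposition 2 (Final–peak trade-off).** *Assume $n\sigma_\xi\to\infty$. If some method attains $(F,P)$, then (3) holds. In particular, if $\varepsilon^{1/4}\le\gamma\le1$ and $F\le1+\gamma$, then $P\ge c\log^2k/(2\gamma)$.* Proof in B.4.

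**Proposition 3 (Multilevel method).** *Assume $\sqrt n\,\sigma_\xi\to0$, which allows $\sigma_\xi=0$. For every $\gamma\in(0,1]$, some method attains $(1+\gamma,\ C\gamma^{-1}\log^2k)$. Its success probability tends to one uniformly over $\mathcal F_{d,r}$.* Proof in B.5.

**Proposition 4 (Exact rewards).** *Let $k\ge k_0$ and let $\sigma_\xi\ge0$ be arbitrary. If some method attains $(F,P)$, then $P\ge c\log k$.* Proof in B.6.

**Proposition 5 (Evolution strategies).** *Let $\sigma_\xi>0$ and $d\ge16n$. If ES (2), with hyperparameters depending arbitrarily on $n$, attains $(F,P)$, then $F\ge ck$.* Proof in B.7.

## B Detailed Derivations

### B.1 Adaptive Gaussian measurements

We use the following standard fact. Let $G$ be a standard Gaussian vector. Suppose at most $\ell$ linear functionals of $G$ are observed, each chosen using earlier observations and independent randomness. Let $W$ be their span and put $M=\Pi_WG$.

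Apply Gram–Schmidt to the functionals and induct. Each nonredundant observation adds to $M$ a new orthonormal direction multiplied by a fresh $\mathcal N(0,1)$ coefficient. Given the history, $G-M$ is standard Gaussian on $W^\perp$.

Hence $\|M\|^2$ is stochastically dominated by $\chi^2_\ell$. For $u\ge0$ and any $A$ determined by the history with $\|A\|\le1$, Gaussian concentration gives
$$\Pr\big[\|M\|>\sqrt\ell+u\big]\le e^{-u^2/2},\qquad\Pr\big[\langle A,G\rangle>\sqrt\ell+2u\big]\le2e^{-u^2/2}.\tag{4}$$

### B.2 One dimension per evaluation

*Proof of Proposition 1.* Put $G=\sqrt d\,V$ and $a_t=\theta_t/\sqrt d$. Then $x_t:=V^\top\theta_t=G^\top a_t$ and $\|a_t\|^2\le P/n$. Let $K$ be a large constant depending on $m$ and $\delta$.

**Surprises are rare.** Alongside the run we build subspaces $W_t\subseteq\mathbb R^{d\times m}$, starting from $W_0=\{0\}$. Let $M_t=\Pi_{W_t}G$ and $\bar x_t=M_{t-1}^\top a_t$. Call $t$ a *surprise* if $\|x_t-\bar x_t\|>K\|a_t\|$.

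- At a surprise, adjoin the $m$ matrices $a_te_j^\top$.
- Otherwise, adjoin the single matrix $a_t\nabla g(\bar x_t)^\top$.

At a surprise $M_t^\top a_t=x_t$, so $\|M_t-M_{t-1}\|_F>K$. The increments of $M_t$ are orthogonal, so there are at most $\|M_n\|_F^2/K^2$ surprises.

The space $W_n$ lies in the span of all $nm$ matrices $a_te_j^\top$, and the run can be simulated from these adaptive measurements. By (4), $\|M_n\|_F^2\le4nm$ except with probability $e^{-nm/2}$. Outside this exceptional event there are at most $\beta n$ surprises, where $\beta=4m/K^2$.

**Two auxiliary experiments.** Fix $I\subseteq[n]$ with $|I|\le\beta n$. Build $W_t$ as above, but treat exactly the times in $I$ as surprises. Answer query $t$ with
$$g(x_t)+\zeta_t\quad(t\in I),\qquad g(\bar x_t)+\langle\nabla g(\bar x_t),x_t-\bar x_t\rangle+\zeta_t\quad(t\notin I).$$
This run is a function of $G$, the seed and $\zeta$. We consider two laws for $\zeta$.

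- Under $\mathbb Q_I$, let $\zeta_t=\sigma_\xi\xi_t$.
- Under $\mathbb P_I$, let $\zeta_t=\rho_t+\sigma_\xi\xi_t$. Here $\rho_t=0$ for $t\in I$. For $t\notin I$, it is the remainder $g(x_t)-g(\bar x_t)-\langle\nabla g(\bar x_t),x_t-\bar x_t\rangle$, clipped to $[-\rho,\rho]$ with $\rho=K^2P/(2n)$.

If the surprise set of the real run equals $I$, smoothness makes the clipping inactive. The real run then coincides with the $\mathbb P_I$ run that has the same $G$, seed and $\xi$.

Given $G$, the seed and the past, the law of $\zeta_t$ is $\mathcal N(\rho_t,\sigma_\xi^2)$ in one experiment and $\mathcal N(0,\sigma_\xi^2)$ in the other. Conditioning step by step gives
$$\mathbb E_{\mathbb Q_I}\Big(\frac{d\mathbb P_I}{d\mathbb Q_I}\Big)^2\le\exp\big(n\rho^2/\sigma_\xi^2\big)=e^{o(n)},$$
because $n\sigma_\xi\to\infty$.

**Summing over $I$.** Under $\mathbb Q_I$ the run uses only independent randomness and at most $(1+m\beta)n$ linear measurements of $G$. Choose $K$ so large that $\sqrt{1+m\beta}\le1+\delta/2$ and the number of sets $I$ is at most $e^{\delta^2n/128}$.

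By (4) with $u=\delta\sqrt n/4$, the event $\langle A,G\rangle>(1+\delta)\sqrt n$ has $\mathbb Q_I$-probability at most $2e^{-\delta^2n/32}$. By Cauchy–Schwarz, its $\mathbb P_I$-probability is at most $e^{-\delta^2n/64+o(n)}$. Its probability in the real run is therefore at most $e^{-nm/2}+e^{-\delta^2n/128+o(n)}$. ∎

### B.3 The staircase landscape

This subsection is shared by the proofs of Propositions 2, 4 and 5. Set
$$q=\lfloor k/27\rfloor,\qquad m=3q,\qquad\kappa=\varepsilon^{1/3},\qquad s=\frac{1-\kappa}{\sqrt m},\qquad c_j=s\,8^{-j}.$$
Then $m\ge3$, $k/18\le m\le r$, $\kappa\le e^{-3m}$ and $s^2\ge1/(2m)$. For $1\le J\le m$ and $x\in\mathbb R^m$, define
$$g_J(x)=\max\Big\{\sum_{j\le J}\big[u_j(s-x_j)-u_j^2\big]\ :\ u\ge0,\ \sum_{j\le J}u_j/c_j\le1\Big\},\qquad g=g_m.$$
The function $g$ is convex and nonnegative, and $g(s\mathbf 1)=0$. Its negative gradient is the maximizing $u$, which is the projection of $(s\mathbf 1-x)/2$ onto the feasible set. So $\nabla g$ is $\frac12$-Lipschitz.

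**Lemma 6.**

1. *If $x_a\le s/2$ for some $a\le J$, and $x_i\ge-s/2$ for all $i>J$, then $g(x)=g_J(x)$.*
2. *If $g(x)\le\varepsilon$, then $x_j>(1-\kappa)s$ for all $j$.*

*Proof.* (1) Suppose the maximizer for $g$ has $u_i>0$ for some $i>J$. Moving in the direction $c_ae_a-c_ie_i$ is feasible. Since $u_a\le c_a\le s/8$ and $c_i\le c_a/8$, the derivative of the objective in that direction is
$$c_a(s-x_a-2u_a)-c_i(s-x_i-2u_i)\ge c_as\big(\tfrac14-\tfrac3{16}\big)>0.$$
This contradicts optimality.

(2) If $x_j\le(1-\kappa)s$, the choice $u=\kappa c_me_j$ gives
$$g(x)\ge\kappa^2c_ms/2\ge\kappa^28^{-m}/(4m)>\kappa^3=\varepsilon.$$
The strict inequality uses $(e^3/8)^m>4m$ for $m\ge3$. ∎

**The random instance.** Let $V=(v_1,\dots,v_m)$ have independent $\mathcal N(0,1/d)$ entries. Put $x_i(\theta)=\langle v_i,\theta\rangle$ and $f(\theta)=g(V^\top\theta)$. With probability $1-o(1)$, the singular values of $V$ lie in $[1-\kappa,\sqrt2]$. In that case $f\in\mathcal F_{d,r}$, with minimum zero at $V(V^\top V)^{-1}s\mathbf 1$.

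Fix a method that attains $(F,P)$. Replace any point with $D(\theta)>P$ by the origin. This does not affect runs that satisfy (1).

**The gated run.** We define a second run with the same $V$, seed and noise. Start with $J_0=1$. For $t\le n+1$, say that $\theta_t$ *passes gate $J_{t-1}$* if $J_{t-1}\le m$ and $x_i(\theta_t)>s/2$ for all $i\le J_{t-1}$. In that case put $J_t=J_{t-1}+1$, and otherwise put $J_t=J_{t-1}$. Query $t$ receives the answer
$$g_{\min(J_t,m)}(V^\top\theta_t)+\sigma_\xi\xi_t.$$
Let $\tau_j$ be the time at which gate $j$ is passed, with $\tau_0=0$ and $\tau_j=\infty$ if it is never passed.

The event $\{J_{t-1}<i\}$, and the point $\theta_t$ on that event, depend only on $v_1,\dots,v_{i-1}$, the seed and the noise. On that event $x_i(\theta_t)$ is therefore conditionally a centered Gaussian of variance at most $P/n$. Put $\eta=n^{-1/4}$. A union bound shows that, with probability $1-o(1)$,
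$$|x_i(\theta_t)|\le\eta\quad\text{for all }t\le n+1\text{ and }i>J_{t-1}.\tag{5}$$

Assume (5) and $\eta\le s/2$. Whenever $J_t<m$, Lemma 6(1) applies with $J=J_t$. If the gate was not passed, take for $a$ a coordinate that failed. If it was passed, take $a=J_t$. So all answers are correct, and the gated run equals the real one.

Let $\mathcal S$ be the event that (1), (5) and the singular value bounds all hold. Then $\Pr[\mathcal S]\ge\frac12-o(1)$. On $\mathcal S$, Lemma 6(2) gives $x_j(\theta_{n+1})>(1-\kappa)s$ for all $j$. By (5) this forces $J_n\ge m$. Hence, on $\mathcal S$,
$$\tau_1<\dots<\tau_m\le n+1,\qquad x_i(\theta_{\tau_j})>s/2\ \ (i\le j),\qquad|x_i(\theta_{\tau_j})|\le\eta\ \ (i>j).\tag{6}$$

### B.4 The final–peak trade-off

*Proof of Proposition 2.* For $q<j\le2q$, define $h_j\in\mathbb R^m$ by $h_j(i)=1/(j-i)$ when $0<|j-i|\le q$, and $h_j(i)=0$ otherwise. Each $h_j$ is orthogonal to $\mathbf 1$.

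The matrix with rows $h_j$ has operator norm at most 9. Indeed, it is a submatrix of a convolution whose symbol has modulus $2|\sum_{l=1}^q\sin(l\psi)/l|$. For $0<\psi\le\pi$, the terms with $l\le1/\psi$ contribute at most 1 to this sum. By Abel summation the others contribute at most $\psi/\sin(\psi/2)\le\pi$. Finally, $2(1+\pi)<9$.

On $\mathcal S$, define
$$A_1=\sum_{q<j\le2q}\theta_{\tau_j}h_j^\top,\qquad A_2=\theta_{n+1}\mathbf 1^\top/\sqrt m.$$
These matrices are orthogonal because $h_j\perp\mathbf 1$. By (6) and Lemma 6(2), for large $n$,
$$\|A_1\|_F\le9\sqrt{qPd/n},\qquad\langle A_1,V\rangle\ge q\Big(\frac s2-\eta\Big)\sum_{l=1}^q\frac1l\ge\frac{qs}3\log(q+1),$$
$$\|A_2\|_F\le\sqrt{Fd/n},\qquad\langle A_2,V\rangle\ge(1-\kappa)^2.$$
Since $s\sqrt q\ge1/2$, the normalized matrices $\hat A_i=A_i/\|A_i\|_F$ satisfy $\langle\hat A_i,V\rangle\ge b_i\sqrt{n/d}$, where
$$b_1=\frac{\log(q+1)}{54\sqrt P},\qquad b_2=\frac{(1-\kappa)^2}{\sqrt F}.$$
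Put $b=(b_1^2+b_2^2)^{1/2}$ and $A=(b_1\hat A_1+b_2\hat A_2)/b$. Then $\|A\|_F=1$ and $\langle A,V\rangle\ge b\sqrt{n/d}$ on $\mathcal S$.

The method may not know the times $\tau_j$, but there are at most $(n+1)^m$ possibilities for them. For each fixed possibility, the formula for $A$ is a function of the seed and the answers (set $A=0$ if it is undefined). If $b>1$, Proposition 1 and a union bound would give $\Pr[\mathcal S]\to0$. Therefore $b_1^2+b_2^2\le1$.

Since $(1-\kappa)^4\ge1-4\kappa$ and $\log(q+1)\ge c\log k$, this proves (3). For the last claim, $k\ge27$ and $\gamma\ge\varepsilon^{1/4}$ imply $4\kappa\le\gamma$. So $c\log^2k/P\le1-\frac{1-\gamma}{1+\gamma}\le2\gamma$. ∎

### B.5 The multilevel method

*Proof of Proposition 3.* We first describe an ideal trajectory in $U$ and then simulate it.

**The ridge path.** Let $p(\mu)$ minimize $\frac12\|x\|^2+\mu f(x)$, so that $p(\mu)=-\mu\nabla f(p(\mu))\in U$. Let $x^*$ be a minimizer of $f$ with $\|x^*\|\le1$.

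Write $p=p(\mu)$. Convexity gives $\langle p,x^*-p\rangle\ge0$, so $\|p\|^2+\|x^*-p\|^2\le1$. In particular $\|p\|\le1$ and $\|\nabla f(p)\|\le\min\{1,1/\mu\}$.

Now let $0<\mu<\mu'$ and $p'=p(\mu')$. We have
$$p'-p=-\mu'\big(\nabla f(p')-\nabla f(p)\big)-(\mu'-\mu)\nabla f(p).$$
Taking the inner product with $p'-p$ and using monotonicity of $\nabla f$,
$$\|p'-p\|^2\le-(\mu'-\mu)\langle\nabla f(p),p'-p\rangle=\tfrac{\mu'-\mu}{\mu}\langle p,p'-p\rangle.$$
It follows that
$$\|p'-p\|^2\le\|p'\|^2-\|p\|^2,\qquad\|p'-p\|\le(\mu'-\mu)\min\{1,1/\mu\}.\tag{7}$$
Both bounds also hold at $\mu=0$. On $[0,1/\varepsilon]$ the path thus has length at most $\ell:=1+\log(1/\varepsilon)$.

**The ideal trajectory.** Put $\lambda=\varepsilon/(1+\varepsilon)$, $T=4^L$ and $\Delta=1/(\lambda\varepsilon^2T)$. Choose the integer $L$ so large that
$$\Delta\le\min\{2^{-L},\varepsilon,\gamma\}/100.$$
For $0\le t\le T$, let $\mu_t=t/(\varepsilon T)$ and $p_t=p(\mu_t)$. Define
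$$y_0=0,\qquad w_t=-\mu_t\nabla f(y_t),\qquad y_{t+1}=(1-\lambda)y_t+\lambda w_t.\tag{8}$$
The update map is $y\mapsto(1-\lambda)(y-\varepsilon\mu_t\nabla f(y))$. It fixes $p_t$. It is a $(1-\lambda)$-contraction, because a gradient step of size at most 1 on $f$ is nonexpansive. Since $\|p_{t+1}-p_t\|\le1/(\varepsilon T)$, induction gives $\|y_t-p_t\|\le\varepsilon\Delta$. Hence
$$\|w_t-p_t\|\le\Delta,\qquad\|y_{t+1}-w_t\|\le2\Delta.\tag{9}$$
Comparison with $x^*$ gives $f(p_T)\le\min f+\varepsilon/2$. By smoothness, $f(w_T)\le\min f+3\varepsilon/4$, and the same holds for $y_T$. Also $\|w_T\|\le1+\Delta$.

**Blocks.** Draw a uniformly random matrix $O\in\mathbb R^{d\times n}$ with orthonormal columns. We use only points $\theta=\sqrt{d/n}\,Oz$. Then $D(\theta)=\|z\|^2$ and $f(\theta)=f(\Phi z)$, where $\Phi=\sqrt{d/n}\,\Pi_UO$.

Put $\gamma'=\gamma/100$ and define
$$a_i=\min\{r,4^i,\ell2^i\},\qquad\Gamma=\sum_{i=1}^L2^{-i}\sqrt{a_i}.$$
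The $i$th term is at most $\min\{1,2^{-i/2}\sqrt{\min(r,\ell)}\}$, so $\Gamma\le C\log k$. Choose disjoint blocks of coordinates $B_1,\dots,B_L,B_*,B_{\rm fin}\subseteq[n]$, of sizes $\lfloor\beta n\rfloor$, with
$$\beta_i=\frac{\gamma'2^{-i}}{\Gamma\sqrt{a_i}},\qquad\beta_*=\frac{\gamma'}T,\qquad\beta_{\rm fin}=1-12\gamma'.$$
These fractions sum to less than one. None of them depends on $n$, and neither do $L$ and $T$. Below, $o(1)$ means convergence to zero in probability, uniformly over $f$.

**Lifts and sweeps.** Let $B$ be a block with fraction $\beta$. For $u\in U$, let the *lift* $\Lambda_Bu$ be the restriction of $\beta^{-1}\Phi^\top u$ to $B$. For a unit vector $u$, the quantity $\beta^2\|\Lambda_Bu\|^2$ is $d/n$ times a $\mathrm{Beta}(|B|/2,(d-|B|)/2)$ variable. It has mean $|B|/n$ and variance at most $2/n$. Polarization over a basis of $U$ now gives, uniformly for bounded $u,u'\in U$,
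$$\Phi\Lambda_Bu=u+o(1),\qquad\langle\Lambda_Bu,\Lambda_Bu'\rangle=\langle u,u'\rangle/\beta+o(1).\tag{10}$$

A *sweep* of $B$ at $z$ evaluates $z$ and every $z+e_j$ with $j\in B$, and takes differences. The $j$th difference is $\langle\nabla f(\Phi z),\Phi e_j\rangle$, plus noise, plus a Taylor error of at most $\|\Phi e_j\|^2/2$. Since $\mathbb E\|\Phi e_j\|^4\le3r^2/n^2$, the vector of errors has expected squared norm $O(r^2/n+n\sigma_\xi^2)$, which tends to zero. So a sweep costs $|B|+1$ evaluations and yields $\Lambda_B\nabla f(\Phi z)+o(1)$.

**The algorithm.** Start from $z_0=0$. We maintain $\Phi z_t=y_t+o(1)$, so that a sweep of $B$ at $z_t$ yields $\Lambda_Bw_t+o(1)$. For $t=0,\dots,T-1$, do the following.

1. Sweep $B_*$ at $z_t$, obtaining $\hat w_t=\sqrt{\beta_*}\,\Lambda_{B_*}w_t+o(1)$.
2. For each level $1\le i\le L$, declare $t$ a *pivot of level $i$* if $\hat w_t$ is at distance more than $2^{-i}$ from the span of the $\hat w$'s at earlier pivots of that level.
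3. Sweep $B_i$ at $z_t$ whenever $t$ is a pivot of level $i$ or $i-1$.
4. Let $\Pi_i$ project onto the span of the $w$'s at the current pivots of level $i$, with $\Pi_0=0$. Set
$$z_{t+1}=\sum_{i=1}^L\Lambda_{B_i}(\Pi_i-\Pi_{i-1})y_{t+1}+\Lambda_{B_*}(I-\Pi_L)y_{t+1}+o(1).\tag{11}$$

Finally, sweep $B_{\rm fin}$ at $z_T$ and output $z=\Lambda_{B_{\rm fin}}w_T+o(1)$. Abort if the budget of $n$ evaluations would be exceeded.

**Step 4 can be carried out.** By (10), the Gram matrix of the $\hat w$'s equals that of the $w$'s up to $o(1)$. At each level, the Gram matrix of the pivot vectors $\hat w$ has bounded entries, and step 2 makes its determinant at least $4^{-LT}$. Its inverse is therefore bounded independently of $n$.

This has two consequences, with probability tending to one. The true pivot vectors of each level are linearly independent. Moreover, projection coefficients and distances computed from the $\hat w$'s are bounded and correct up to $o(1)$.

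The vector $y_{t+1}$ is a known combination of $w_0,\dots,w_t$. The $i$th term of (11) thus needs only the lifts measured in step 3, and the last term needs only those measured in step 1. By (10), applying $\Phi$ to (11) gives a telescoping sum equal to $y_{t+1}+o(1)$. This closes the induction, which has a fixed number of steps.

**Number of evaluations.** By linear independence, each level has at most $r$ pivots. By step 2 and (9), the points $p_t$ at consecutive pivots of level $i$ are at least $2^{-i}/2$ apart. By (7), these gaps have squares summing to at most 1 and lengths summing to at most $\ell$. So the number of pivots of level $i$ is at most
$$\min\{r,\ 1+4\cdot4^i,\ 1+2\ell2^i\}\le5a_i.$$
Block $B_i$ is therefore swept at most $10a_i$ times. For large $n$, the total cost is at most
$$n\Big(10\sum_ia_i\beta_i+T\beta_*+\beta_{\rm fin}\Big)+O(1)=(1-\gamma')n+O(1)\le n.$$

**Drift.** By step 2 and (9), $\|(I-\Pi_i)y_{t+1}\|\le2\cdot2^{-i}$ for $0\le i\le L$. Hence $\|(\Pi_i-\Pi_{i-1})y_{t+1}\|\le6\cdot2^{-i}$. The blocks are disjoint, so (10) gives
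$$\|z_{t+1}\|^2\le\sum_{i=1}^L\frac{36\cdot4^{-i}}{\beta_i}+\frac{4\cdot4^{-L}}{\beta_*}+o(1)=\frac{36\Gamma^2+4}{\gamma'}+o(1).$$
Every query lies within distance 1 of some $z_t$, so all queries have drift at most $C\gamma^{-1}\log^2k$.

The output satisfies $\Phi z=w_T+o(1)$, so it is $\varepsilon$-optimal with probability tending to one. Its drift is at most $(1+\Delta)^2/(1-12\gamma')+o(1)$, and this constant is strictly below $1+\gamma$. ∎

### B.6 Exact rewards

*Proof of Proposition 4.* We use the gated run and give it extra information. At each time $t\le n+1$, reveal $x_i(\theta_t)$ for $i\le\min(J_t,m)$, in increasing order of $i$. These are adaptive linear measurements. Together with the seed and the noise, they determine the run.

Column $i$ is first measured only once $\tau_{i-1}$ is known. By time $t\ge\tau_{i-1}$ it has been measured at most $t-\tau_{i-1}+1$ times. Let $M_{i,t}$ be the conditional mean of $v_i$ at time $t$.

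Fix $0\le t<2n$; nothing is measured after time $n+1$. Define weights that favor recently exposed columns:
$$\pi_{i,t}=\frac{\mathbf 1\{\tau_{i-1}\le t\}}{t-\tau_{i-1}+n/m},\qquad Y_t=n\,\mathbb E\sum_{i=1}^m\pi_{i,t},$$
where $\pi_{i,t}=0$ whenever the indicator vanishes.

Each weight is determined before its column is first measured. By B.1, $\sum_i\pi_{i,t}M_{i,t}$ is therefore a sum of martingale differences, one for each measurement. A measurement of column $i$ contributes conditional second moment at most $\pi_{i,t}^2/d$. For $n\ge m$ this gives
$$\mathbb E\Big\|\sum_i\pi_{i,t}M_{i,t}\Big\|^2\le\frac1d\,\mathbb E\sum_i\pi_{i,t}=\frac{Y_t}{nd}.$$

Let $\varphi_t$ be the last point to pass a gate by time $t$, or $0$ if there is none. It is known at time $t$. Conditioning and Cauchy–Schwarz give
$$n\,\mathbb E\sum_i\pi_{i,t}\langle v_i,\varphi_t\rangle=n\,\mathbb E\Big\langle\sum_i\pi_{i,t}M_{i,t},\varphi_t\Big\rangle\le\sqrt{PY_t}.$$

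We now bound the left side from below. If $j$ gates have been passed, only the indices $i\le j+1$ have nonzero weight. For $i\le j$ we have $\langle v_i,\varphi_t\rangle>s/2$. The remaining weight is at most $m/n$. For each fixed $1\le j<m$, the vector $\theta_{\tau_j}\mathbf 1\{\tau_j<\infty\}$ is independent of $v_{j+1}$, so their inner product has expected modulus at most $\sqrt{P/n}$. Hence
$$\frac s2(Y_t-m)-m^2\sqrt{P/n}\le\sqrt{PY_t}.\tag{12}$$

On $\mathcal S$ every $\tau_{i-1}$ is at most $n$, so
$$\sum_{t<2n}\pi_{i,t}\ge\sum_{l=0}^{n-1}\frac1{l+n/m}\ge\log m.$$
Since $\Pr[\mathcal S]\ge1/3$ for large $n$, some $t$ has $Y_t\ge(m\log m)/6$. For $k\ge k_0$ this is at least $3m$. The left side of (12) is then at least $sY_t/4$ for large $n$. We conclude that $P\ge s^2Y_t/16\ge(\log m)/192$. ∎

### B.7 Evolution strategies on the staircase

*Proof of Proposition 5.* We bound $\alpha T$ from above and from below.

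**Small drift limits $\alpha T$.** Since $d\ge16n$, the $d\times n$ Gaussian matrix of all perturbations has least singular value at least $\sqrt d/2$ with probability $1-o(1)$. On that event, (2) gives
$$D(\vartheta_T)\ge\frac nd\cdot\frac d4\cdot\frac{\alpha^2T}N=\frac{(\alpha T)^2}4,$$
and the first probe has drift at least $n\sigma^2/4$. This event intersects the success event (1). Hence $(\alpha T)^2\le4F$ and $\sigma^2\le4P/n$.

The second bound implies that, with probability $1-o(1)$, $|x_j(\sigma\omega_{t,i})|\le\eta$ for all $j,t,i$. Let $\mathcal S'$ be the intersection of this event with $\mathcal S$. Then $\Pr[\mathcal S']\ge1/3$ for large $n$.

**The coordinates rise one at a time.** Let $T_0=0$, and let $T_j$ be the first step with $x_j(\vartheta_t)>s/4$. On $\mathcal S'$ every $T_j$ is at most $T$.

Work on $\mathcal S'$, and take $j\ge2$ and $t\le T_{j-1}$. Every probe before step $t$ has $x_{j-1}\le s/4+\eta$, so gate $j-1$ has not been passed. Apply (5) to the first probe of step $t$, or to the output if $t=T$. This gives $|x_j(\vartheta_t)|\le2\eta$.

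For large $n$ it follows that $T_0<T_1<\dots<T_m$, and that $x_j$ rises by at least $s/5$ between steps $T_{j-1}$ and $T_j$. Let $j(t)$ be the least $j$ with $T_j>t$, or $m$ if there is none. On $\mathcal S'$,
$$\sum_{t<T}\big|\langle v_{j(t)},\vartheta_{t+1}-\vartheta_t\rangle\big|\ge ms/5.\tag{13}$$

**Each step contributes $O(\alpha)$.** By Cauchy–Schwarz, the $t$th term of (13) is at most
$$\alpha\Big(\frac1N\sum_i\langle v_{j(t)},\omega_{t,i}\rangle^2\Big)^{1/2}.$$
The index $j(t)$ is determined by $V$ and the past. Given these, the term has expectation at most $\alpha\|v_{j(t)}\|$. Taking expectations on the event $\|V\|_{\rm op}\le\sqrt2$, which contains $\mathcal S'$, gives $\sqrt2\,\alpha T\ge ms/15$. Therefore
$$F\ge\frac{(\alpha T)^2}4\ge\frac m{3600}\ge ck.\qquad∎$$
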